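\documentclass[letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\renewcommand{\Re}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{$1D$ to $nD$ without Robustness: A Near Optimal Meta Algorithm for Arbitrary Univariate Optimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a meta algorithm that turns any deterministic univariate Lipschitz optimizer into a $d$-dimensional one. The previous reduction requires robustness to noise and loses a factor exponential in $d$. Ours requires no robustness and loses a factor at most linear in $d$, which is optimal, even for an unknown time horizon. Moreover, the inefficiency of the univariate optimizer is paid once, instead of once per dimension. If its cumulative regret is $\kappa$ times the Lipschitz constant, then for each $\ell_p$ norm and all large $T$ we obtain the average regret $(444d^8\kappa/(VT))^{1/d}$, where $V$ is the volume of the unit ball. The meta algorithm knows neither the norm nor the Lipschitz constant, and we show that the horizon it needs is optimal up to a polynomial in $d$ among such reductions.
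\end{abstract}

\section{Introduction}

In global optimization, an unknown and possibly non-convex function is minimized from its evaluations alone. When every evaluation incurs a loss, the natural performance measure is the average regret. For univariate $L$-Lipschitz functions, this problem is well understood. The cumulative regret of the algorithm of Piyavskii and Shubert \cite{piyavskii,shubert} was shown to be $O(L\log T)$ in \cite{gokcesuPS}, and Ozaki and Liu \cite{ozaki} improved the bound to $2L$.

For multivariate functions, one approach is to work directly in $d$ dimensions. For the Euclidean norm, the work in \cite{gokcesuMinimax} obtains the average regret $O(L\sqrt{d}\,T^{-1/d})$. Ozaki and Liu \cite{ozaki} prove this rate for the Piyavskii--Shubert algorithm with the constant $3$, and a lower bound with the constant $1/(4\sqrt{2\pi e})$. A constant factor in the regret is an exponential factor in the required horizon, so these bounds leave an exponential gap in $T$. Bouttier et al. \cite{bouttier}, Bachoc et al. \cite{bachoc} and Zhao \cite{zhao} study instance-dependent sample complexity, which we do not address.

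Another classical approach is to nest univariate searches, one for each coordinate \cite{strongin,gergel}. The closest work to ours is by Gokcesu and Gokcesu \cite{source}, who bound the regret of this scheme in terms of the average regret $r^{(1)}_n$ of the univariate optimizer. Errors of the inner searches act as noise on the outer ones. Hence, they assume that a noise of size $\epsilon$ adds at most $\alpha\epsilon$ to the regret, or $\beta\epsilon$ to the pseudo-regret. For $T=n^d$, they prove $r^{(d)}_T\leq\mathcal{F}r^{(1)}_n$ with, respectively,
\begin{align}
	\mathcal{F}=d(1+\alpha)^{d-1}\quad\text{or}\quad\mathcal{F}=\tfrac12 d(d+1)\beta^{d-1}.\label{eq:old}
\end{align}
An unknown horizon costs a further factor $2\log_2(2T)$.

We improve this result in three steps, none of which assumes robustness.
\begin{itemize}
	\item We replace $\mathcal{F}$ by at most $2d+8$ for every norm, by $2\sqrt d+8$ for the Euclidean norm and by $10$ for the supremum norm (Theorem~\ref{thm:single}). We also remove the logarithm (Theorem~\ref{thm:anytime}).
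	\item Our main result, Theorem~\ref{thm:main}, moves all of the overhead under a $d^{th}$ root for large $T$. The required horizon is then linear in the univariate cumulative regret and, for $\ell_p$ norms, otherwise within a polynomial in $d$ of the lower bound for all algorithms. In high dimension, this also improves the guarantees of the direct methods in \cite{gokcesuMinimax,ozaki}.
	\item A univariate average regret of $L/(7\sqrt N)$ at a single horizon $N$ already suffices for the rate $T^{-1/d}$ (Theorem~\ref{thm:slow}), without knowledge of $L$.
\end{itemize}
Section~\ref{sec:lower} gives the corresponding lower bounds. It also shows that the algorithm of \cite{source}, and not only its analysis, can lose an exponential factor.

The main idea is to report only half of each value to the univariate optimizer. The optimizer must then guard against a hidden dip at the best point of a grid, so it has to query near that point. Thus, every inner search finds an exact grid minimum, and no noise is created. Hiding a dip in the unused slope is a lower bound device in \cite{bachoc}, which we use here to design an algorithm. Feeding consistent surrogate answers to a black-box optimizer appears for convex problems in \cite{kerger}. We also use Rogers' idea of covering by random translates of a lattice \cite{rogers}, and the standard explore-then-commit and doubling techniques \cite{lattimore}.

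\section{Preliminaries and the Meta Algorithm}\label{sec:problem}

We minimize a function $f:[0,1]^d\rightarrow\Re$, where $d\geq2$, from exact evaluations. The regularity condition is that of \cite{source}.

\begin{definition}\label{def:condition}
	For some norm $\norm{\cdot}$ on $\Re^d$, the objective satisfies
	\begin{align*}
		|f(x)-f(y)|\leq\norm{x-y}\quad\text{for all }x,y\in[0,1]^d.
	\end{align*}
\end{definition}

Let $L$ be the largest norm of a standard basis vector, so that $f$ is $L$-Lipschitz in each coordinate. Let $\lambda$ and $D$ be the minimum and the maximum of $\norm{x}$ over $\norm{x}_\infty=1$. Let $V$ be the volume of the unit ball $B$, and $v=V^{-1/d}$. The triangle inequality and $[-\frac1D,\frac1D]^d\subseteq B\subseteq[-\frac1\lambda,\frac1\lambda]^d$ give
\begin{align}
	\lambda\leq L\leq D\leq dL,\qquad \lambda/2\leq v\leq D/2.\label{eq:geometry}
\end{align}
For the norm $L\norm{\cdot}_p$, we have $\lambda=L$ and $D=Ld^{1/p}$.

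With $f_*=\min f$, the cumulative and average regrets of the queries $x_1,\ldots,x_T$ are
\begin{align}
	R^{(d)}_T=\sum_{t=1}^T\left(f(x_t)-f_*\right),\qquad r^{(d)}_T=R^{(d)}_T/T.
\end{align}

\begin{definition}\label{def:optimizer}
	A $1D$ optimizer with bounds $\{\kappa_N\}$ is a family of deterministic query rules $\Gamma_N$, one for each horizon $N$, such that the queries of $\Gamma_N$ on the exact values of any $L$-Lipschitz $h:[0,1]\to\Re$ satisfy
	\begin{align*}
		\sum_{j=1}^N\left(h(y_j)-\min h\right)\leq\kappa_NL.
	\end{align*}
	Its average regret bound is $r^{(1)}_N=\kappa_NL/N$.
\end{definition}

Thus, $r^{(1)}_N$ is the noiseless bound $r^{(1)}_N(0)$ of \cite{source}. We always have
\begin{align}
	\kappa_N\geq1/2.\label{eq:half}
\end{align}
Indeed, on the zero function some point $z$ is at distance at least $\frac1{2N}$ from all queries, and the same queries are made on $-L(\frac1{2N}-|y-z|)_+$.

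The meta algorithm searches product grids. Given an integer $m\geq1$, a shift $u\in(0,1)^d$ and a finite set $E\subset[0,1]$ of extra points, let
\begin{align*}
	U_i&=\{(j+u_i)/m: j=0,\ldots,m-1\},\\
	G(u)&=\textstyle\prod_{i=1}^d(U_i\cup E),\qquad M=m+|E|.
\end{align*}
For a function $h$ on $U_i$, let $\bar h$ be its piecewise linear interpolant, extended by constants to $[0,1]$. Every $y\in[0,1]$ has one or two points of $U_i$ at distance less than $1/m$, and their values determine $\bar h(y)$.

Algorithm~\ref{alg} describes a \emph{sweep} of $G(u)$, which starts from the empty prefix. A point $b$ is \emph{opened} when the recursive call for $b$ is made. The stored values $h(b)$ are local to each call. We require
\begin{align}
	2m\kappa_N<N,\label{eq:mesh}
\end{align}
so that the loop uses at most $N$ steps of $\Gamma_N$. The meta algorithm sweeps the grids $G(u^1),\ldots,G(u^K)$ in turn. It then repeats the best point found until time $T$.

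\begin{algorithm}[!t]
	\caption{$\mathrm{Sweep}(x^1,\ldots,x^{i-1})$}\label{alg}
	\begin{algorithmic}[1]
		\STATE Parameters $m$, $u$, $E$, $N$.
		\IF{$i=d+1$}
			\STATE Evaluate and return $f(x^1,\ldots,x^d)$
		\ENDIF
		\FORALL{$b\in E$}
			\STATE $h(b)\leftarrow\mathrm{Sweep}(x^1,\ldots,x^{i-1},b)$
		\ENDFOR
		\STATE Start a new copy of $\Gamma_N$
		\FOR{$j=1$ \TO $\lfloor2m\kappa_N\rfloor+1$}
			\STATE Receive its next query $y_j$
			\FORALL{unopened $b\in U_i$ with $|b-y_j|<1/m$}
				\STATE $h(b)\leftarrow\mathrm{Sweep}(x^1,\ldots,x^{i-1},b)$
			\ENDFOR
			\STATE Answer the query with $\bar h(y_j)/2$
		\ENDFOR
		\STATE Return the smallest stored value $h(b)$
	\end{algorithmic}
\end{algorithm}

\section{Regret Analyses}

We assume \eqref{eq:mesh} and set $W=(6\kappa_N+2|E|)L$. We begin with a single call of Algorithm~\ref{alg}.

\begin{lemma}\label{lem:call}
	Suppose the values stored in a call are those of an $L$-Lipschitz function $h$ on $[0,1]$. Then, the call returns $\mu=\min_{U_i\cup E}h$, and
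	\begin{align*}
		\sum_{b\text{ opened}}(h(b)-\mu)\leq W.
	\end{align*}
	\begin{proof}
		Let $z$ minimize $h$ on $U_i$, and let $N'=\lfloor2m\kappa_N\rfloor+1$. The optimizer receives the exact values of $g=\bar h/2$, which is $L/2$-Lipschitz and is minimized at $z$.

		Suppose $z$ is not opened. Then, $|y_j-z|\geq1/m$ for all $j\leq N'$. The function
		\begin{align}
			\tilde g(y)=g(y)-\frac L2\left(\frac1m-|y-z|\right)_+
		\end{align}
		is $L$-Lipschitz and equals $g$ at these queries. Hence, $\Gamma_N$ makes the same first $N'$ queries on $\tilde g$. Each of them has regret at least $g(z)-\tilde g(z)=L/(2m)$, for a total of at least $N'L/(2m)>\kappa_NL$. This contradicts Definition~\ref{def:optimizer}. Thus, $z$ is opened. Since all of $E$ is opened, the call returns $\mu$.

		Next, Definition~\ref{def:optimizer} applied to $g$ gives
		\begin{align}
			\sum_{j=1}^{N'}(\bar h(y_j)-h(z))\leq2\kappa_NL.
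		\end{align}
		Let $S$ be the set of opened points outside $E$, so $|S|\leq m$. A query $y_j$ opens at most two points $b$, and each satisfies $h(b)\leq\bar h(y_j)+L/m$. Using \eqref{eq:half}, we get
		\begin{align}
			\sum_{b\in S}(h(b)-h(z))\leq4\kappa_NL+L\leq6\kappa_NL.
		\end{align}
		This is the claim if $E$ is empty. Otherwise, $h(z)-\mu\leq L/m$, because every point of $E$ is within $1/m$ of $U_i$. Hence, replacing $h(z)$ by $\mu$ adds at most $L\leq|E|L$ to the sum. The points of $E$ contribute at most another $|E|L$.
	\end{proof}
\end{lemma}

Since the returned value is exact, the costs of the coordinates simply add up.

\begin{lemma}\label{lem:sweep}
	A sweep of $G=G(u)$ evaluates at most $M^d$ points, including a minimizer of $f$ on $G$. Its evaluations satisfy
	\begin{align*}
		\sum_t\Big(f(x_t)-\min_Gf\Big)\leq dM^{d-1}W.
	\end{align*}
	\begin{proof}
		Consider a call with $k=d-i+1$ free coordinates. We show by induction that it returns the minimum over the grid in those coordinates, that it makes at most $M^k$ evaluations, and that their total excess over the returned value is at most $kM^{k-1}W$. This is clear for $k=0$.

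		For $k\geq1$, the induction hypothesis shows that opening $b$ returns
		\begin{align*}
			h(b)=\min\Big\{f(x^1,\ldots,x^{i-1},b,w):w\in\prod_{j>i}(U_j\cup E)\Big\}.
		\end{align*}
		The set of $w$ does not depend on $b$. Hence, $h$ is a minimum of $L$-Lipschitz functions on $[0,1]$, and Lemma~\ref{lem:call} applies. The call returns the grid minimum $\mu$, and it makes at most $M\cdot M^{k-1}$ evaluations. Their total excess is at most
		\begin{align*}
			&\sum_{b\text{ opened}}\left[(k-1)M^{k-2}W+M^{k-1}(h(b)-\mu)\right]\\
			&\qquad\leq(k-1)M^{k-1}W+M^{k-1}W,
		\end{align*}
		which completes the induction.
	\end{proof}
\end{lemma}

\subsection{Single grid}

One sweep gives a bound of the same form as \eqref{eq:old}.

\begin{theorem}\label{thm:single}
	For every $1D$ optimizer and every $T\geq1$, the meta algorithm with the selections below has the average regret
	\begin{align}
		r^{(d)}_T\leq\left(\frac{2D}{L}+8\right)r^{(1)}_n\leq(2d+8)\,r^{(1)}_n,
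	\end{align}
	where $n=\lfloor T^{1/d}\rfloor$. If $\kappa_n\geq n/4$, it only queries the center of the cube. Otherwise, it makes one sweep with $N=n$, $m=\lceil n/(4\kappa_n)\rceil$, $u=(\frac12,\ldots,\frac12)$ and $E=\emptyset$.
	\begin{proof}
		In the first case, the regret is at most $D/2\leq2D\kappa_n/n$. In the second case, $n/(4\kappa_n)>1$, so $m<n/(2\kappa_n)$ and \eqref{eq:mesh} holds. From \eqref{eq:half}, we have $n\geq3$ and $m\leq\lceil n/2\rceil\leq2n/3$. In particular, the sweep ends by time $T$.

		Every point of the cube is within $1/(2m)$ of $G(u)$ in the supremum norm. Hence, $\min_{G(u)}f-f_*\leq D/(2m)$, and Lemma~\ref{lem:sweep} gives
		\begin{align}
			r^{(d)}_T&\leq\frac D{2m}+\frac{6d\,m^{d-1}\kappa_nL}{n^d}\\
			&\leq\left(\frac{2D}L+6d\left(\frac23\right)^{d-1}\right)r^{(1)}_n.
		\end{align}
		Finally, $d(2/3)^{d-1}\leq4/3$ for all integers $d\geq2$.
	\end{proof}
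\end{theorem}

\subsection{Shifted grids}

Theorem~\ref{thm:single} is still linear in $\kappa_n$, and a cubic grid is an inefficient covering for most norms. We remove both losses by sweeping many coarser grids, which together take a small fraction of the horizon.

Fix an integer $P\geq dL/\lambda$. We have $P\geq d\geq2$, and $P=d$ is valid for all $\ell_p$ norms. From \eqref{eq:geometry},
\begin{align}
	D\leq dL\leq P\lambda\leq2Pv.\label{eq:P}
\end{align}
Let $q=2P^3$ and $K=3P^{d+2}$, and draw $u^1,\ldots,u^K$ independently and uniformly from $(0,1)^d$. To handle the boundary, we use the $q$ extra points
\begin{align}
	E=\left\{\frac j{qm},\;1-\frac j{qm}:j=0,\ldots,\frac q2-1\right\}.\label{eq:E}
\end{align}

\begin{lemma}\label{lem:cover}
	With probability at least $1-e^{-P^2}$, the following holds. For every $m\geq1$ and $x\in[0,1]^d$, there is a point $y\in\bigcup_kG(u^k)$ with
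	\begin{align*}
		\norm{x-y}\leq\left(1+\frac1{2d}\right)\frac v{Pm}.
	\end{align*}
	\begin{proof}
		Round each coordinate of $x$ to a nearest multiple of $1/(qm)$, and call the result $z$. From \eqref{eq:P},
		\begin{align}
			\norm{x-z}\leq\frac D{2qm}\leq\frac1{2P}\cdot\frac v{Pm}\leq\frac1{2d}\cdot\frac v{Pm}.\label{eq:round}
		\end{align}
		Let $J=\{i:z_i\notin E\}$. For a shift $u$, define $w_i=0$ for $i\notin J$. For $i\in J$, let $w_i\in[-\frac12,\frac12)$ be congruent to $u_i-mz_i$ modulo $1$. Since $\frac1{2m}\leq z_i\leq1-\frac1{2m}$ for $i\in J$, the point $y=z+w/m$ belongs to $G(u)$. By \eqref{eq:round}, it suffices that $w\in C=(v/P)B$ for one of the $K$ shifts.

		This is certain if $J$ is empty. Otherwise, $w$ is uniform on the cube $[-\frac12,\frac12)^J$ of the coordinate subspace $\Re^J$. Since $v\leq D/2\leq P\lambda/2$, we have $C\subseteq[-\frac12,\frac12]^d$. Hence, $\Pr(w\in C)$ is the $|J|$-dimensional volume of $C\cap\Re^J$.

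		By the Brunn--Minkowski inequality \cite{gardner}, the central section of an origin-symmetric convex body has the largest volume among the sections parallel to it. We integrate these sections over the remaining coordinates, which range over a cube of volume $1$, and obtain
		\begin{align}
			\Pr(w\in C)\geq\mathrm{vol}(C)=P^{-d}.
		\end{align}
		The map from $u$ to $w$ depends on $(m,z)$ only through $J$ and the residues of $mz_i$ modulo $1$, which are multiples of $1/q$. Thus, there are at most $(q+1)^d$ such maps. Since $2P^3+1\leq e^{2P}$ for $P\geq2$, the probability that some map fails for all $K$ shifts is at most
		\begin{align*}
			(q+1)^d(1-P^{-d})^K\leq e^{2Pd-3P^2}\leq e^{-P^2}.
		\end{align*}
		This proves the claim.
	\end{proof}
\end{lemma}

We call the shifts \emph{good} if they have the property in Lemma~\ref{lem:cover}. This property does not depend on $f$, on $T$ or on the scale of the norm.

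\begin{theorem}\label{thm:main}
	Take any $1D$ optimizer, and let $T$ and $N$ satisfy
	\begin{align}
		T\kappa_N^{d-1}\leq N^d,\qquad\tau\triangleq\left(\frac T{60P^8\kappa_N}\right)^{1/d}\geq9P^5.\label{eq:conditions}
	\end{align}
	With good shifts, $m=\lfloor\tau/P\rfloor-q$ and $E$ as in \eqref{eq:E}, the meta algorithm has the average regret
	\begin{align}
		r^{(d)}_T\leq\left(\frac{444P^8\kappa_N}{VT}\right)^{1/d}.\label{eq:main}
	\end{align}
	In particular, if $r^{(1)}_T\to0$, we can take $N=T$ for all large $T$, which gives
	\begin{align}
		r^{(d)}_T\leq\left(\frac{444P^8}{VL}\,r^{(1)}_T\right)^{1/d}.
	\end{align}
	\begin{proof}
		Write $\kappa=\kappa_N$. We first check the selections. From \eqref{eq:conditions}, $\tau^d\leq T/\kappa\leq(N/\kappa)^d$. Since $2m<\tau$, condition \eqref{eq:mesh} holds. Moreover,
		\begin{align}
			Pm\geq\tau-P(q+1)\geq\tau-3P^4\geq\left(1-\frac1{3d}\right)\tau.\label{eq:m}
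		\end{align}
		In particular, $m\geq9P^4-3P^3\geq q$. Hence, $M=m+q$ satisfies $M\leq2m$ and $PM\leq\tau$. The sweeps take at most $KM^d\leq3P^2\tau^d\leq T$ evaluations.

		The minimum of $f$ on each grid is at most $f_*+D/m$. By Lemma~\ref{lem:sweep}, the cumulative regret of one sweep is at most
		\begin{align*}
			dM^{d-1}W+M^d\frac Dm&\leq dLM^{d-1}(6\kappa+2q+2)\\
			&\leq dLM^{d-1}(8P^3+10)\kappa\\
			&\leq20P^4\kappa vM^{d-1},
		\end{align*}
		where we used \eqref{eq:half}, \eqref{eq:P} and $P\geq2$. Hence, the $K$ sweeps cost at most
		\begin{align}
			60P^7\kappa v(PM)^{d-1}\leq60P^7\kappa v\tau^{d-1}=\frac{Tv}{P\tau}\leq\frac{Tv}{d\tau}.
		\end{align}

		After the sweeps, the best point found minimizes $f$ on $\bigcup_kG(u^k)$. By Lemma~\ref{lem:cover} and \eqref{eq:m}, its regret is at most
		\begin{align}
			\frac{1+1/(2d)}{1-1/(3d)}\cdot\frac v\tau\leq\left(1+\frac1d\right)\frac v\tau,
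		\end{align}
		since $d\geq2$. Therefore, for every $t\leq T$,
		\begin{align}
			R^{(d)}_t\leq\left[\left(1+\frac1d\right)t+\frac Td\right]\frac v\tau.\label{eq:prefix}
		\end{align}
		Taking $t=T$ and using $1+2/d\leq e^{2/d}$ and $60e^2<444$ gives \eqref{eq:main}. For $N=T$, both conditions in \eqref{eq:conditions} hold once $\kappa_T/T$ is small enough.
	\end{proof}
\end{theorem}

\begin{remark}
	Let $\kappa_N=\kappa$ be constant. To guarantee a small average regret $\epsilon$, the bound \eqref{eq:old} requires the horizon $(\mathcal F\kappa L/\epsilon)^d$, whereas \eqref{eq:main} requires $444P^8\kappa/(V\epsilon^d)$. For the norm $L\norm{\cdot}_2$, our bound is
	\begin{align*}
		\left(\frac1{\sqrt{2\pi e}}+O\Big(\frac{\log d}d\Big)\right)L\sqrt d\,T^{-1/d}.
	\end{align*}
	The constant tends to about $0.242$, compared with $3$ in \cite{ozaki}. This gain needs a large $d$, and $T^{1/d}$ at least polynomial in $d$. We have not optimized the power $P^8$.
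\end{remark}

\begin{remark}
	The selections use the norm only through $P$. Thus, a single randomized algorithm attains \eqref{eq:main} for each $\ell_p$ norm with probability at least $1-e^{-d^2}$. If the norm is known up to scale, fixing good shifts makes it deterministic.
\end{remark}

\begin{remark}
	A sweep starts at most $2M^{d-1}$ copies of $\Gamma_N$ and runs each for at most $\min(N,4m\kappa_N)$ steps. Hence, Theorems~\ref{thm:single} and~\ref{thm:main} use at most $2T$ steps of the $1D$ optimizer in total, with at most $d$ copies active at a time.
\end{remark}

\subsection{Unknown $T$}

For $j=0,1,\ldots$, we restart the meta algorithm at time $2^j$ with the horizon $2^j$. Let $\bar R^{(d)}_T$ and $\bar r^{(d)}_T$ denote the resulting regrets. We take the cumulative bounds $\kappa_N$ to be nondecreasing, which is natural because a longer run can be stopped early.

\begin{theorem}\label{thm:anytime}
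	With the selections of Theorem~\ref{thm:single} in each epoch, we have for all $T$
	\begin{align}
		\bar r^{(d)}_T\leq7\left(\frac{2D}L+8\right)r^{(1)}_{\lfloor T^{1/d}\rfloor}.
	\end{align}
	Suppose instead that $r^{(1)}_N\to0$, and that we use Theorem~\ref{thm:main} with $N=2^j$ and the same good shifts in each epoch where \eqref{eq:conditions} holds. Then, for all large $T$,
	\begin{align}
		\bar r^{(d)}_T\leq\left(\frac{36000P^8\kappa_T}{VT}\right)^{1/d}.
	\end{align}
	\begin{proof}
		Since $d\geq2$, we have
		\begin{align}
			\sum_{j:2^j\leq T}2^{j(1-1/d)}\leq\frac{T^{1-1/d}}{1-2^{-1/2}}\leq3.5\,T^{1-1/d}.\label{eq:geometric}
		\end{align}
		Let $n=\lfloor T^{1/d}\rfloor$. Since $2^{j/d}/2\leq\lfloor2^{j/d}\rfloor\leq n$, Theorem~\ref{thm:single} bounds the cost of epoch $j$ by $2(2D/L+8)L\kappa_n2^{j(1-1/d)}$. The first claim follows from \eqref{eq:geometric} and $T^{1/d}\geq n$.

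		For the second claim, \eqref{eq:conditions} fails in finitely many epochs. Their cost is at most a constant $C_0$ independent of $T$ and $f$. In the other epochs, $v/\tau\leq c\,2^{-j/d}$, where $c=v(60P^8\kappa_T)^{1/d}\geq v$. A time $t$ in epoch $j$ satisfies $2^j>t/2$. Hence, \eqref{eq:prefix} and \eqref{eq:geometric} give
		\begin{align*}
			\bar R^{(d)}_T&\leq C_0+c\Big(1+\frac1d\Big)\sum_{t=1}^T\Big(\frac2t\Big)^{1/d}+\frac{3.5c}dT^{1-1/d}\\
			&\leq C_0+c\,T^{1-1/d}\left(2^{1/d}\,\frac{d+1}{d-1}+\frac{3.5}d\right).
		\end{align*}
		The sequence $(\frac{d+1}{d-1})^d$ decreases from $9$. Thus, the last factor is at most $(18e^{3.5})^{1/d}<600^{1/d}$. The strict inequality absorbs $C_0$ for large $T$.
	\end{proof}
\end{theorem}

\subsection{Slow optimizers}

Suppose $r^{(1)}_N$ is of order $N^{-\gamma}$ with $0<\gamma<1$. The bound \eqref{eq:old} is of order $T^{-\gamma/d}$. In Theorem~\ref{thm:main}, we can take $N$ of order $T^{1/(1+(d-1)\gamma)}$, which gives the faster rate $T^{-\gamma/(1+(d-1)\gamma)}$.

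For $\gamma>1/2$, the optimal rate can be recovered, still without knowing $L$. Here, the given optimizer serves only to estimate $L$, and we rely on the following result.

\begin{lemma}[{\cite[Theorem 3.1]{ozaki}}]\label{lem:PS}
	The Piyavskii--Shubert algorithm with the parameter $\hat L$ has cumulative regret at most $2\hat L$, at every horizon, on every $\hat L$-Lipschitz function on $[0,1]$.
\end{lemma}

The statement in \cite{ozaki} normalizes the range to $[0,1]$. The general case follows by shifting the function and scaling it together with $\hat L$.

\begin{lemma}\label{lem:calibrate}
	Suppose $\kappa_N\leq\sqrt N/7$ for one $N$. From $\Gamma_N$ and $\kappa_N$ alone, we can construct a $1D$ optimizer whose cumulative regret is at most $100\kappa_NL$ at every horizon.
	\begin{proof}
		Let $k=\lceil4\kappa_N\rceil$. By \eqref{eq:half}, $k\leq6\kappa_N$, so
		\begin{align}
			r^{(1)}_N\leq\frac L{49\kappa_N}\leq\frac L{8k}.\label{eq:small}
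		\end{align}
		First, query $0,1,\frac12,\frac14,\frac34,\frac18,\ldots$ until two values differ. Every point of $[0,1]$ is within $1/t$ of one of the first $t$ queries. Hence, the queries with equal values cost at most $L$ in total, and the last query costs at most $L$. Let $\sigma\in(0,L]$ be the absolute difference observed.

		Next, simulate $\Gamma_N$ on the function $y\mapsto\sigma y$, and let $Q$ be the number of its queries in $[\frac12,1]$. While $Q\geq k$, double $\sigma$ and repeat. This needs no evaluations of the objective. If $\sigma\leq L$ and $Q\geq k$, Definition~\ref{def:optimizer} gives $k\sigma/2\leq\kappa_NL$, so $\sigma\leq L/2$. Therefore, the loop stops with $\sigma\leq L$.

		At that point $Q<k$, so $[\frac12,1]$ contains an open interval of length $1/(2k)$ without queries. Let $z$ be its center. The $L$-Lipschitz function
		\begin{align*}
			\min\left\{\sigma y,\;\sigma-\frac L{4k}+L|y-z|\right\}
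		\end{align*}
		equals $\sigma y\geq0$ at all queries, and its minimum is at most $\sigma-L/(4k)$. Thus, $L/(4k)-\sigma\leq r^{(1)}_N$, and \eqref{eq:small} gives $\sigma\geq L/(8k)$. Hence, $\hat L=8k\sigma$ lies in $[L,48\kappa_NL]$.

		Finally, run the algorithm of Lemma~\ref{lem:PS} with $\hat L$. The total regret is at most $2L+96\kappa_NL\leq100\kappa_NL$.
	\end{proof}
\end{lemma}

\begin{theorem}\label{thm:slow}
	Suppose $r^{(1)}_N\leq L/(7\sqrt N)$ for one $N$. With the optimizer of Lemma~\ref{lem:calibrate} and good shifts, the meta algorithm has, for all large $T$, the average regret
	\begin{align}
		r^{(d)}_T\leq\left(\frac{44400P^8\kappa_N}{VT}\right)^{1/d}.
	\end{align}
	\begin{proof}
		The new optimizer has the constant bound $100\kappa_N$. We apply Theorem~\ref{thm:main} to it with the univariate horizon $T$.
	\end{proof}
\end{theorem}

\subsection{Lower bounds}\label{sec:lower}

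We first show that a new algorithm was needed. For $T=n^d$, the algorithm of \cite{source} nests runs of length $n$. The run in coordinate $i$ is answered with the best value found by the inner runs. It is also given a bound $\epsilon_i$ on the excess of that value over the true minimum in the inner coordinates.

\begin{lemma}
	There is a $1D$ optimizer with average regret at most $3L/N+2\epsilon$ under noise in $[0,\epsilon]$ such that, for $n\geq2^d$ and any valid bounds $\epsilon_i$, the algorithm of \cite{source} has average regret at least $(2^d-1)L/n$ on $f(x)=L\norm{x}_1$.
	\begin{proof}
		Run the algorithm of Lemma~\ref{lem:PS} with $\hat L=L$, and replace each noisy value of $h$ by the nearest value that keeps the answers $L$-Lipschitz. By induction, the answers stay between $h$ and $h+\epsilon$. They extend to an $L$-Lipschitz function, which we can clip to lie between $h$ and $h+\epsilon$. Hence, the average regret on $h$ is at most $2L/N+\epsilon$.

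		Now, apply this procedure to $h(\max(y,\theta))$, where $\theta=\min(1,1/N+\epsilon/L)$. This raises the minimum by at most $L\theta$, which gives the stated guarantee. All actual queries lie in $[\theta,1]$.

		Let $\theta_i$ be the value of $\theta$ in coordinate $i$. On $f$, validity requires $\epsilon_i\geq L\sum_{j>i}\theta_j$. Backward induction gives $\theta_i\geq2^{d-i}/n$, so every query has regret at least $(2^d-1)L/n$.
	\end{proof}
\end{lemma}

The first part of the next lemma is the standard hidden cone argument (see \cite{malherbe,ozaki}). The second compares two scales, in the spirit of the adaptivity lower bounds of \cite{locatelli}.

\begin{lemma}\label{lem:lower}
	Suppose a possibly randomized algorithm has expected average regret at most $\epsilon>0$, at horizon $T$, on every $f$ satisfying Definition~\ref{def:condition}. Then,
	\begin{align}
		TV\epsilon^d\geq\frac1{e(d+1)}.\label{eq:lower1}
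	\end{align}
	Suppose it also has expected average regret at most $s\epsilon$ on $sf$ for every such $f$, where $s\geq1$ and $(s+2)\epsilon\leq\lambda/2$. Then,
	\begin{align}
		TV\epsilon^d\geq\frac s{2e^2d(d+1)}.\label{eq:lower2}
	\end{align}
	\begin{proof}
		Let $\delta=(1+1/d)\epsilon$, and let $z$ be uniform in the cube. Run the algorithm on the zero function. The probability $\eta$ that some query is at distance less than $\delta$ from $z$ satisfies $\eta\leq TV\delta^d\leq eTV\epsilon^d$. Outside this event, the run on $\min(0,\norm{x-z}-\delta)$ with the same randomness is identical and has average regret $\delta$. Hence, $(1-\eta)\delta\leq\epsilon$, i.e., $\eta\geq1/(d+1)$. This gives \eqref{eq:lower1}.

		For \eqref{eq:lower2}, let $\Delta=s\epsilon/d$ and $\delta=(1+2/d)\epsilon$, so that $\Delta+\delta\leq\lambda/2$. Let $z$ be uniform in the half of the cube where the first coordinate satisfies $z^1\geq1/2$. Define
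		\begin{align*}
			f_0(x)&=\min(\lambda x^1,\Delta),\\
			f_z(x)&=\min\big(f_0(x),\;\Delta-s\delta+s\norm{x-z}\big).
		\end{align*}
		Both $f_0$ and $f_z/s$ satisfy Definition~\ref{def:condition}. The functions $f_0$ and $f_z$ differ only where $\norm{x-z}<\delta$. At such points, $\lambda x^1>\lambda/2-\delta\geq\Delta$, so $f_0(x)=\Delta$.

		On $f_0$, the expected number of queries with the value $\Delta$ is at most $T\epsilon/\Delta=Td/s$. Hence, the probability that this run comes closer than $\delta$ to $z$ is
		\begin{align}
			\eta\leq\frac{Td}s\cdot2V\delta^d\leq\frac{2e^2d}s\,TV\epsilon^d.
		\end{align}
		Outside this event, the run on $f_z$ sees only nonnegative values. Its average regret is then at least $s\delta-\Delta=(1+1/d)s\epsilon$. Thus, $\eta\geq1/(d+1)$ again, which gives \eqref{eq:lower2}.
	\end{proof}
\end{lemma}

\begin{remark}
	For the norm $L\norm{\cdot}_p$, the inequality $\norm{x}_p\geq d^{1/p-1}\norm{x}_1$ and the volume $2^d/d!$ of the $\ell_1$ ball give $v\geq D/(2e)$. Take $T=n^d$ and $r^{(1)}_n=2L/n$, as in Lemma~\ref{lem:PS}. Since $(e(d+1))^{1/d}<3$, \eqref{eq:lower1} shows that every algorithm has worst-case average regret at least $\frac D{12eL}r^{(1)}_n$. Hence, the factor in Theorem~\ref{thm:single} is optimal up to an absolute constant for every $\ell_p$ norm.
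\end{remark}

It remains to examine the dependence on the $1D$ optimizer. A method that knows $L$ can discard the given optimizer and use Lemma~\ref{lem:PS}. The question is therefore meaningful when the scale of the objective is known only to the optimizer.

\begin{definition}
	A meta algorithm is \emph{scale-free} if its inputs are $d$, $T$, the normalized norm $\norm{\cdot}/L$, the bounds $\{\kappa_N\}$ and the rules $\{\Gamma_N\}$. It \emph{achieves} $\epsilon$ if the following holds for every $s>0$. Given any optimizer that satisfies Definition~\ref{def:optimizer} with $sL$ in place of $L$, its expected average regret on $sf$ is at most $s\epsilon$ for every $f$ in Definition~\ref{def:condition}.
\end{definition}

With fixed good shifts, all of our algorithms are scale-free and achieve their bounds in this sense.

\begin{theorem}\label{thm:lower}
	Let a scale-free meta algorithm achieve $\epsilon$. If $\kappa_N=\kappa\geq2$ for all $N$ and $\epsilon\leq\lambda/(\kappa+4)$, then
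	\begin{align}
		T\geq\frac\kappa{4e^2d(d+1)V\epsilon^d}.\label{eq:lowerkappa}
	\end{align}
	If $\kappa_N\geq2\sqrt N$ for all $N$ and $\epsilon\leq\lambda/8$, then
	\begin{align}
		T\geq\frac\lambda{8e^2d(d+1)V\epsilon^{d+1}}.\label{eq:lowerslow}
	\end{align}
	\begin{proof}
		In each case, we give one optimizer that is valid for both $L$ and $sL$. With this input, the meta algorithm is a single algorithm that satisfies both hypotheses of Lemma~\ref{lem:lower}.

		For \eqref{eq:lowerkappa}, take $s=\kappa/2$ and the optimizer of Lemma~\ref{lem:PS} with $\hat L=sL$. Its cumulative regret is at most $\kappa L$ on all $sL$-Lipschitz functions, so it is valid at both scales.

		For \eqref{eq:lowerslow}, take $s=\lambda/(4\epsilon)$. Let $\Gamma_N$ query the midpoints of $k=\lfloor\sqrt N\rfloor$ equal intervals and then repeat the best one. On any $L'$-Lipschitz function, its cumulative regret is at most $(k+\frac N{2k})L'\leq2\sqrt NL'$, so it is valid at every scale.

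		In both cases, $s\geq1$ and $(s+2)\epsilon\leq\lambda/2$, and \eqref{eq:lower2} gives the claim.
	\end{proof}
\end{theorem}

\begin{remark}
	By Theorem~\ref{thm:main} and \eqref{eq:lowerkappa}, the optimal horizon of a scale-free reduction is $\kappa/(V\epsilon^d)$ for small $\epsilon$, up to factors polynomial in $P$. By \eqref{eq:lowerslow}, the threshold in Theorem~\ref{thm:slow} is sharp up to a factor $14$: the bound $r^{(1)}_N=2L/\sqrt N$ permits no rate better than $T^{-1/(d+1)}$. That rate needs no optimizer, since evaluating a grid with $\lfloor T^{1/(d+1)}\rfloor$ points per axis and repeating its best point attains it.
\end{remark}

\begin{thebibliography}{99}

\bibitem{piyavskii}
S.~Piyavskii, ``An algorithm for finding the absolute extremum of a function,'' \emph{USSR Computational Mathematics and Mathematical Physics}, vol.~12, no.~4, pp. 57--67, 1972.

\bibitem{shubert}
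B.~O. Shubert, ``A sequential method seeking the global maximum of a function,'' \emph{SIAM Journal on Numerical Analysis}, vol.~9, no.~3, pp. 379--388, 1972.

\bibitem{gokcesuPS}
K.~Gokcesu and H.~Gokcesu, ``Cumulative regret analysis of the Piyavskii--Shubert algorithm and its variants for global optimization,'' in \emph{AAAI Conference on Artificial Intelligence}, 2024, arXiv:2108.10859.

\bibitem{ozaki}
Y.~Ozaki and C.~Liu, ``Cumulative regret analysis of the Piyavskii--Shubert algorithm in Lipschitz bandits,'' \emph{arXiv preprint arXiv:2611.40477}, 2026.

\bibitem{gokcesuMinimax}
K.~Gokcesu and H.~Gokcesu, ``Efficient minimax optimal global optimization of Lipschitz continuous multivariate functions,'' \emph{arXiv preprint arXiv:2206.02383}, 2022.

\bibitem{bouttier}
C.~Bouttier, T.~Cesari, M.~Ducoffe, and S.~Gerchinovitz, ``Regret analysis of the Piyavskii--Shubert algorithm for global Lipschitz optimization,'' \emph{arXiv preprint arXiv:2002.02390}, 2020.

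\bibitem{bachoc}
F.~Bachoc, T.~Cesari, and S.~Gerchinovitz, ``Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates,'' \emph{Advances in Neural Information Processing Systems}, vol.~34, 2021.

\bibitem{zhao}
R.~Zhao, ``The instance-dependent price of certified Lipschitz optimization,'' \emph{arXiv preprint arXiv:2612.00986}, 2026.

\bibitem{strongin}
R.~G. Strongin and Y.~D. Sergeyev, \emph{Global Optimization with Non-Convex Constraints: Sequential and Parallel Algorithms}. Kluwer, 2000.

\bibitem{gergel}
V.~Gergel, V.~Grishagin, and A.~Gergel, ``Adaptive nested optimization scheme for multidimensional global search,'' \emph{Journal of Global Optimization}, vol.~66, pp. 35--51, 2016.

\bibitem{source}
K.~Gokcesu and H.~Gokcesu, ``$1D$ to $nD$: A meta algorithm for multivariate global optimization via univariate optimizers,'' \emph{arXiv preprint arXiv:2209.03246}, 2022.

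\bibitem{kerger}
P.~Kerger, M.~Molinaro, H.~Jiang, and A.~Basu, ``A universal transfer theorem for convex optimization algorithms using inexact first-order oracles,'' \emph{arXiv preprint arXiv:2406.00576}, 2024.

\bibitem{rogers}
C.~A. Rogers, ``A note on coverings,'' \emph{Mathematika}, vol.~4, pp. 1--6, 1957.

\bibitem{lattimore}
T.~Lattimore and C.~Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem{gardner}
R.~J. Gardner, ``The Brunn--Minkowski inequality,'' \emph{Bulletin of the American Mathematical Society}, vol.~39, no.~3, pp. 355--405, 2002.

\bibitem{malherbe}
C.~Malherbe and N.~Vayatis, ``Global optimization of Lipschitz functions,'' in \emph{International Conference on Machine Learning}, 2017, pp. 2314--2323.

\bibitem{locatelli}
A.~Locatelli and A.~Carpentier, ``Adaptivity to smoothness in X-armed bandits,'' in \emph{Conference on Learning Theory}, 2018.

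\end{thebibliography}

\end{document}
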